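\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F_p}
\newcommand{\G}{\mathbb G}
\newcommand{\ro}{\mathcal H}
\newcommand{\ipa}{\Pi_{\mathsf{IPA}}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\eval}{\mathsf{eval}}

\begin{document}
\title{One Trace, Many Keys\\[0.4em]
{\large The Limit of TRACE's Non-Amortizability and an Optimal Variant in Generic Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attention mechanism pays registered identities for proving that they know a
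rollup's execution trace. Its resistance to sybils depends on its
\emph{overhead}, the work per identity that an operator cannot share across its
keys. For traces of length $N$ and groups of order $p$, Anchuri, Berger,
Campanelli and Mamageishvili proved that TRACE has overhead about
$\log N\log p/\log\lambda$, while its prover performs $\Theta(N\log p)$ group
operations. They left the gap open.

We work in their model, the generic bilinear group model with a random oracle,
with $N$ and $\log p$ polynomially bounded in the security parameter $\lambda$.
Our upper bounds also assume $\log p=\Omega(\lambda)$ and signatures that cost
$O(\log p)$ steps.

We give a variant of TRACE with overhead $N\log p$, which matches its own prover
up to a constant factor. It keeps the reference string and adds
$O(\log\lambda)$ group elements to a proof. The bound holds for adversarial keys
and recurs for every fresh nonce, even after polynomial preprocessing. The added
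elements are not unique, so they cannot serve as a lottery ticket.

We also show that some change to TRACE is necessary. For every $\epsilon>0$, an
operator with a large enough polynomial number of identities can produce TRACE
proofs in $\lambda^\epsilon\log p$ steps each. The logarithmic bound for TRACE
is therefore tight up to a factor $\lambda^\epsilon$.
\end{abstract}

\section{Introduction}

An optimistic rollup wants many independent nodes to execute its blocks.
Attention mechanisms encourage this by rewarding identities that prove knowledge
of a block's execution trace. One operator can hold many identities, however,
and it needs to execute the block only once. What deters it is the cost of each
further proof.

Anchuri, Berger, Campanelli and Mamageishvili~\cite{ABCM26} formalize this cost.
An argument is \emph{non-amortizable with overhead $\Delta$} if proofs under $n$
keys cannot be produced in time $o(n\Delta)$. They study a version $\ipa$ of the
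TRACE mechanism, built on the inner-product argument of Daza, R\`afols and
Zacharakis~\cite{DRZ20}. Their Theorem~3.9 shows that in the generic bilinear
group model with a random oracle, $\ipa$ has overhead
\begin{equation}\label{eq:old}
  \Delta_0=\frac{(\log N-1)\log p}{\log\lambda}.
\end{equation}

\paragraph{The Gap}
The honest prover performs $\Theta(N)$ scalar multiplications, and the best
sharing strategy in~\cite[App.~H]{ABCM26} performs $O(N^{0.936})$ per identity.
Both are far above~\eqref{eq:old}. The authors leave this gap open and suggest
that closing it needs new lower bounds for multi-scalar multiplication. They
also ask whether a generic transformation can raise the overhead of an argument.
As a step in that direction, they informally sketch a scheme with overhead
$N\log p/\log\lambda$~\cite[App.~I]{ABCM26}. It proves $N$ evaluations of a PRF
with a general-purpose argument, and its analysis treats that same PRF as a
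random oracle.

\subsection{Our Contributions}

All results are in the model of~\cite{ABCM26}, with $N$ and $\log p$
polynomially bounded and $\log p=\omega(\log\lambda)$. Upper bounds on running
time assume \emph{standard parameters}: $\log p=\Omega(\lambda)$, keys and
nonces have $O(\log p)$ bits, and signing a proof takes $O(\log p)$ steps, as it
does with Schnorr signatures.

\paragraph{An optimal overhead}
We construct an argument $\Pi^+$ with overhead $N\log p$
(Theorem~\ref{thm:optimal}). This exceeds~\eqref{eq:old} by a factor
$\Omega(N)$, and the informal PRF bound by a factor $\log\lambda$. The prover
takes $O(N\log p)$ steps, as that of $\ipa$ does, so the bound is optimal for
this prover. We need no general-purpose argument and no new reference string.
The bound also holds when the adversary picks its own keys and preprocesses
before it learns the nonce.

\paragraph{Closing the gap for TRACE}
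For every $\epsilon>0$ and a large enough polynomial number of identities, the
proofs of $\ipa$ can be computed in $\lambda^\epsilon\log p$ steps each
(Theorem~\ref{thm:share} and Corollary~\ref{cor:tight}). When
$N=\lambda^{\Omega(1)}$, this lowers the exponent $0.936$ to any positive
constant. So the gap closes at its lower end, up to a factor
$\lambda^\epsilon$, and a polynomial improvement of~\eqref{eq:old} has to change
the protocol.

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas and reviews related work.
Section~\ref{sec:model} fixes the model and recalls TRACE.
Sections~\ref{sec:optimal} and~\ref{sec:share} state the two results, which are
proved in Appendices~\ref{app:optimal} and~\ref{app:share}.
Section~\ref{sec:limits} discusses extensions and limitations.

\section{Overview}\label{sec:overview}

\paragraph{Forcing fresh work.}
A short sequence of group operations has a short description, so it cannot
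output commitments to long random vectors. The PRF sketch of~\cite{ABCM26}
rests on this observation. Its difficulty is to convince a succinct verifier
that the committed vector is the prescribed one.

The counting argument does not need the whole vector to be correct. Half of its
entries suffice, and the verifier can ensure that much by testing $\lambda$
random positions. The vector can then come straight from the random oracle. One
vector yields overhead $N\log p/\log\lambda$. We use about $\log\lambda$ vectors
and test them together, which recovers the missing factor without raising the
order of the prover's cost.

\paragraph{Sharing the work of TRACE.}
Up to a monomial factor, each message of the TRACE prover is a polynomial in at
most $\log N$ challenges, of degree two in each. Its coefficients are the same
for all identities. The operator tabulates this polynomial on a grid of constant
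side, which has polynomial size.

It remains to get from the grid to a point with $\log p$-bit coordinates by
additions alone. We write the coordinates in digits, treat the base as a
variable, and interpolate. This replaces one point by several points with
smaller coordinates. We repeat until the coordinates take far fewer values than
there are variables. Many coordinates are then equal, and equal coordinates can
share one interpolation variable. A last interpolation reads only a small part
of the table.

\begin{table}[t]
\centering
\caption{Steps per identity with standard parameters. Here $\epsilon>0$ is
arbitrary, and the number of identities needed depends on $\epsilon$.}
\begin{tabular}{@{}lcc@{}}
\toprule
 & Overhead & Achievable cost\\
\midrule
$\ipa$, in~\cite{ABCM26} & $\Delta_0$ & $O(N^{0.936}\log p)$\\
$\ipa$, with Corollary~\ref{cor:tight} & $\Delta_0$ & $\lambda^\epsilon\log p$\\
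PRF sketch~\cite{ABCM26} & $N\log p/\log\lambda$ (informal) & not estimated\\
$\Pi^+$, Theorem~\ref{thm:optimal} & $N\log p$ & $O(N\log p)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Resistance to amortization goes back to the pricing functions of Dwork and
Naor~\cite{DN92}. Ball et al.~\cite{BRSV18} obtain it from worst-case
assumptions, and Kattis and Bonneau~\cite{KB20} study it for succinct provers
used as proofs of work. Coelho~\cite{Coe08} commits to many hash values with a
Merkle tree and opens a few at random. Our certificate follows that pattern.
Maleki et al.~\cite{MSLS26} obtain a recurring cost per identity from delay
functions, with a separate group of unknown order for each identity and period.
Such puzzles can also be attached to a proof to increase its running time. Our
bound stays in the prime-order group of TRACE and concerns the same resource
as~\eqref{eq:old}, namely group operations.

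The opening procedure in our certificate combines known polynomial commitment
techniques~\cite{KZG10,PST13,BDFG20}. Counting addition chains is
classical~\cite{Pip80}, and its use across identities is from~\cite{ABCM26}.

Our sharing algorithm follows the plan of Kedlaya and Umans~\cite{KU11}, who
lift a point to the integers and shrink it until a table suffices. They reduce
coefficients modulo small primes, which is impossible when the coefficients are
generic group elements. We use interpolation on digits instead, as in Toom's
multiplication~\cite{Too63}. Interpolating along curves through tabulated points
appears in~\cite{BKW19,BGKM22}, for small fields or small characteristic.

\section{Attention Proofs and Their Cost}\label{sec:model}

\subsection{The Model}

Throughout, $N=2^\nu\ge2$ and $p>N$ is prime. Both $N$ and $\log p$ are
polynomially bounded in $\lambda$, and $\log p=\omega(\log\lambda)$. Logarithms
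are binary. The groups $\G_1,\G_2,\G_T$ have order $p$ and are written
additively, with a pairing $\mathsf e:\G_1\times\G_2\to\G_T$. We write $[a]_i$
for $a$ times the generator of $\G_i$.

Group elements are represented by \emph{handles}, their images under random
injections into strings of $2\lceil\log p\rceil$ bits. Oracles add, subtract and
pair handles that have already been issued, and every group element that an
algorithm outputs must be an issued handle. Answers of the random oracle $\ro$
are uniform in the set where they are used, and tags separate its uses. A
\emph{step} is a group oracle call, a memory access, an arithmetic operation on
$O(\log p)$-bit integers, or the transfer of $O(\log p)$ bits to or from $\ro$.
Our lower bound counts only additions and subtractions in $\G_1$.

\subsection{Arguments with Registered Provers}

An argument with registered provers~\cite[Def.~3.1]{ABCM26} has algorithms for
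setup, key generation, committing, proving and verifying. A proof is checked
against a \emph{context} $x=(\mathsf{pk},\mathsf{cm},\mathsf{nonce})$. It should
show that the owner of $\mathsf{pk}$ knows an opening of the commitment
$\mathsf{cm}$. The basic properties are completeness, binding, succinctness,
knowledge soundness, and designated proving, which says that proofs for new
contexts cannot be made without the secret key.

\begin{definition}[{Non-Amortizability~\cite[Def.~3.7]{ABCM26}}]\label{def:na}
An adversary receives the reference string, $n$ honestly generated key pairs,
and a trace $E$ drawn from a distribution $\mathcal D$. It wins if it outputs a
nonce and, under each of the $n$ keys, an accepted proof for that nonce and the
commitment to $E$. The argument has \emph{overhead $\Delta$ over $\mathcal D$}
if, for every polynomial $n$, every adversary with running time $o(n\Delta)$
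wins with negligible probability.
\end{definition}

\subsection{The TRACE Construction}

Setup samples $y=(y_1,\dots,y_\nu)$, either uniformly or as
$y_i=y_1^{2^{i-1}}$ with $y_1$ uniform. Our results hold for both choices. For
$e=\sum_ie_i2^{i-1}<N$ with bits $e_i$, put $s_e=\prod_iy_i^{e_i}$. A second
vector $\mathbf r\in\F^N$ is built in the same way from independent trapdoors.
The reference string contains $[\mathbf r]_1$, $[\mathbf s]_1$,
$[\sum_es_e]_1$, $[1]_2$, and the encodings in $\G_2$ of the $2\nu$ trapdoors.
The commitment to $E\in\F^N$ is $[E^\top\mathbf r]_1$.

The prover of $\ipa$ starts with $(\mathbf a,\mathbf b)=(E,\mathbf 1)$ and sends
$v=E^\top\mathbf 1$. Subscripts $L,R$ denote the halves of a vector. In each of
$\nu$ rounds it sends
\begin{equation}\label{eq:cross}
 [\mathbf a_L^\top\mathbf r_R]_1,\quad[\mathbf a_R^\top\mathbf r_L]_1,\quad
 [\mathbf b_L^\top\mathbf s_R]_1,\quad[\mathbf b_R^\top\mathbf s_L]_1,\quad
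 \mathbf a_R^\top\mathbf b_L,\quad\mathbf a_L^\top\mathbf b_R .
\end{equation}
It derives a challenge $c\in\F^\times$ by hashing the transcript under a label
that depends on the context. It then folds
\begin{equation}\label{eq:fold}
\begin{aligned}
 \mathbf a&\gets c\,\mathbf a_L+c^2\mathbf a_R, &
 [\mathbf r]_1&\gets c^{-1}[\mathbf r_L]_1+c^{-2}[\mathbf r_R]_1,\\
 \mathbf b&\gets c^{-1}\mathbf b_L+c^{-2}\mathbf b_R, &
 [\mathbf s]_1&\gets c\,[\mathbf s_L]_1+c^2[\mathbf s_R]_1,
\end{aligned}
\end{equation}
and sends the first entries of the two folded keys. At the end it sends the
scalars $\mathbf a,\mathbf b$ and a signature. We will not need the details of
the verifier.

\section{A Construction with Optimal Non-Amortizability}\label{sec:optimal}

Let $w=\lceil\log\lambda\rceil$ and $S=\{0,\dots,N-1\}\subset\F$. For
$f(Z)=\sum_{e<N}\alpha_eZ^e$, let
$\hat f(Y_1,\dots,Y_\nu)=\sum_e\alpha_e\prod_iY_i^{e_i}$. Then
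\[
 [\hat f(y)]_1=\sum_e\alpha_e[s_e]_1
 \qquad\text{and}\qquad
 \hat f(z,z^2,\dots,z^{2^{\nu-1}})=f(z).
\]

\paragraph{The construction.}
A proof of $\Pi^+$ for a context $x$ is a proof of $\ipa$ together with a
\emph{certificate} $(C_1,\dots,C_w,D,W_1,\dots,W_\nu)$, computed as follows.
\begin{enumerate}
\item For $j\in[w]$, let $f_j$ be the polynomial of degree less than $N$ with
$f_j(u)=\ro(\val,x,j,u)\in\F$ for all $u\in S$. Set $C_j=[\hat f_j(y)]_1$.
\item Let
$(\gamma_1,\dots,\gamma_w,u_1,\dots,u_\lambda)=\ro(\test,x,C_1,\dots,C_w)
\in\F^w\times S^\lambda$. Put $U=\{u_1,\dots,u_\lambda\}$ and
$V=\prod_{u\in U}(Z-u)$. Let $I$ have degree less than $|U|$ and satisfy
\[
 I(u)=\sum_j\gamma_j\,\ro(\val,x,j,u)\qquad(u\in U).
\]
Set $f=\sum_j\gamma_jf_j$, $h=(f-I)/V$ and $D=[\hat h(y)]_1$.
\item Let $z=\ro(\eval,x,C_1,\dots,C_w,D)\in\F$ and $g=f-V(z)h-I(z)$. Write
\[
 \hat g=\sum_{i=1}^\nu\bigl(Y_i-z^{2^{i-1}}\bigr)\,q_i(Y_1,\dots,Y_{i-1})
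\]
with multilinear $q_i$, and set $W_i=[q_i(y)]_1$.
\end{enumerate}
The verifier checks the proof of $\ipa$. It recomputes $\gamma$, $U$, $z$,
$V(z)$ and $I(z)$, and checks that
\begin{equation}\label{eq:check}
 \mathsf e\Bigl(\sum_j\gamma_jC_j-V(z)D-I(z)[1]_1,\ [1]_2\Bigr)
 =\sum_{i=1}^\nu\mathsf e\bigl(W_i,\ [y_i]_2-z^{2^{i-1}}[1]_2\bigr).
\end{equation}

\paragraph{Non-amortizability.}
Definition~\ref{def:na} allows a cost that is paid once per key and never again.
We prove our bound in an experiment that excludes this.

\begin{definition}[Two-Phase Experiment]\label{def:two}
The adversary receives the reference string and runs in two phases. It makes
polynomially many oracle calls in total, and its other computation is unbounded.
A context $x$ is \emph{fresh} if the first phase makes no query
$(\val,x,\cdot,\cdot)$. The adversary wins if its second phase outputs $n$
distinct fresh contexts of its choice, each with an accepted certificate. We
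write $Q$ for the number of its $\G_1$ operations in the second phase.
\end{definition}

If a nonce is unpredictable during the first phase, then all contexts that
contain it are fresh, except with negligible probability.

\begin{theorem}[Non-amortizability of $\Pi^+$]\label{thm:optimal}
In the model of Section~\ref{sec:model} the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every polynomial $n$ and every two-phase adversary there is a constant
$c>0$ such that
\[
 \Pr\bigl[\text{the adversary wins and }Q<c\,nN\log p\bigr]
 \le\mathsf{negl}(\lambda).
\]
\item If the signature scheme is correct and unforgeable, then $\Pi^+$ has
overhead $\Delta=N\log p$ over every distribution.
\item $\Pi^+$ has each of the five basic properties that $\ipa$ has. It uses the
same reference string, and its proofs have $w+\nu+1$ more elements of $\G_1$.
\item With standard parameters, the prover of $\Pi^+$ takes $O(N\log p)$ steps.
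Hence $\Pi^+$ has no overhead $\omega(N\log p)$.
\end{enumerate}
\end{theorem}

\section{How Much of TRACE Can Be Shared}\label{sec:share}

\begin{theorem}[Amortizing $\ipa$]\label{thm:share}
Assume standard parameters. Fix an integer $k\ge1$ and let $\rho=\log(2k+1)$.
There is a generic algorithm that takes the reference string, any trace, a nonce
and $n$ key pairs, and outputs the $n$ honest proofs of $\ipa$ in
\[
 O\bigl(N^2\log p+N^\rho\log N\bigr)\;+\;n\cdot\lambda^{o(1)}N^{\rho/k}\log p
\]
steps.
\end{theorem}

\begin{corollary}\label{cor:tight}
Assume standard parameters and fix $\epsilon>0$. For every large enough
polynomial $n$, the $n$ proofs can be computed in $o(n\lambda^\epsilon\log p)$
steps. Hence $\ipa$ does not have overhead $\lambda^\epsilon\log p$ over any
distribution. For $N\ge4$, it does not have overhead $\lambda^\epsilon\Delta_0$
either.
\end{corollary}

\begin{proof}
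Since $\rho/k\to0$ and $N$ is polynomially bounded, some constant $k$ gives
$N^{\rho/k}\le\lambda^{\epsilon/2}$. For $n\ge N^2+N^\rho$, the cost per
identity is then $\lambda^{\epsilon/2+o(1)}\log p$, and all the proofs are
accepted. For the last claim, note that $\Delta_0\ge\log p/\log\lambda$ and
apply the first claim with $\epsilon/2$.
\end{proof}

\section{Extensions and Limitations}\label{sec:limits}

The certificate uses nothing from $\ipa$ except the key $\mathbf s$ and the
elements $[y_i]_2$. It can be attached to any argument with registered provers
after such a key, in an independent generic group, is added to the reference
string. The proof of Theorem~\ref{thm:optimal}(b) then gives overhead $N\log p$
whenever honest public keys collide with negligible probability. This is a
generic transformation of the kind asked for in~\cite{ABCM26}.

The sharing algorithm needs only that messages are Laurent polynomials of
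bounded degree in each of $O(\log\lambda)$ challenges, with coefficients known
in advance. So the cost $\lambda^\epsilon\log p$ is also reached for the
Bulletproofs inner-product argument~\cite{BBB18}, whose exponents lie between
$-2$ and $2$.

Certificates are not unique, because a prover that alters a few values of some
$f_j$ will usually go unnoticed when $N$ is large. This matters for TRACE's
lottery, which hashes the proof to decide eligibility. If the hash covered the
certificate, a prover could try many certificates. If it did not, only winners
would need to compute one. For every identity to pay the overhead, proofs should
be fixed before the draw. The PRF sketch of~\cite{ABCM26} is designed to avoid
this problem, and we do not analyze the modified lottery.

Theorem~\ref{thm:share} is asymptotic. An exponent $\rho/k$ below $1/2$ already
needs $k=9$ and tables of size about $N^{4.25}$. The theorem limits what can be
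proved under Definition~\ref{def:na}. It does not affect the cost estimates for
Arbitrum One in~\cite{ABCM26}.

\section{Conclusion}

In the generic bilinear group model with a random oracle and standard
parameters, the logarithmic overhead of TRACE is tight up to a factor
$\lambda^\epsilon$. Adding $O(\log\lambda)$ group elements to a proof raises the
overhead to the order of the honest prover's cost. It remains open whether the
factor $\lambda^\epsilon$ can be made polylogarithmic, and whether a recurring
linear overhead can be proved in this model for an argument with unique proofs.

\begin{thebibliography}{ABCM26}
\small
\bibitem[ABCM26]{ABCM26} P.~Anchuri, B.~Berger, M.~Campanelli, A.~Mamageishvili.
One node, two roles: Simultaneous contests for validation and attention in
rollups. arXiv:2610.12220, 2026.
\bibitem[BBB+18]{BBB18} B.~B\"unz, J.~Bootle, D.~Boneh, A.~Poelstra, P.~Wuille,
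G.~Maxwell. Bulletproofs: Short proofs for confidential transactions and more.
IEEE S\&P 2018.
\bibitem[BDFG20]{BDFG20} D.~Boneh, J.~Drake, B.~Fisch, A.~Gabizon. Efficient
polynomial commitment schemes for multiple points and polynomials. ePrint
2020/081.
\bibitem[BGKM22]{BGKM22} V.~Bhargava, S.~Ghosh, M.~Kumar, C.~K.~Mohapatra. Fast,
algebraic multivariate multipoint evaluation in small characteristic and
applications. STOC 2022.
\bibitem[BKW19]{BKW19} A.~Bj\"orklund, P.~Kaski, R.~Williams. Generalized Kakeya
sets for polynomial evaluation and faster computation of fermionants.
Algorithmica, 2019.
\bibitem[BRSV18]{BRSV18} M.~Ball, A.~Rosen, M.~Sabin, P.~N.~Vasudevan. Proofs of
work from worst-case assumptions. CRYPTO 2018.
\bibitem[Coe08]{Coe08} F.~Coelho. An (almost) constant-effort
solution-verification proof-of-work protocol based on Merkle trees. AFRICACRYPT
2008.
\bibitem[DN92]{DN92} C.~Dwork, M.~Naor. Pricing via processing or combatting
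junk mail. CRYPTO 1992.
\bibitem[DRZ20]{DRZ20} V.~Daza, C.~R\`afols, A.~Zacharakis. Updateable inner
product argument with logarithmic verifier and applications. PKC 2020.
\bibitem[KB20]{KB20} A.~Kattis, J.~Bonneau. Proof of necessary work: Succinct
state verification with fairness guarantees. ePrint 2020/190.
\bibitem[KU11]{KU11} K.~Kedlaya, C.~Umans. Fast polynomial factorization and
modular composition. SIAM J.\ Comput., 2011.
\bibitem[KZG10]{KZG10} A.~Kate, G.~Zaverucha, I.~Goldberg. Constant-size
commitments to polynomials and their applications. ASIACRYPT 2010.
\bibitem[MSLS26]{MSLS26} H.~Maleki, N.~Sainz, J.~Legarda, I.~Santos-Grueiro.
Beyond identity creation: Bilinear Sybil cost in identities and time.
arXiv:2611.06268, 2026.
\bibitem[Pip80]{Pip80} N.~Pippenger. On the evaluation of powers and monomials.
SIAM J.\ Comput., 1980.
\bibitem[PST13]{PST13} C.~Papamanthou, E.~Shi, R.~Tamassia. Signatures of
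correct computation. TCC 2013.
\bibitem[Sho97]{Sho97} V.~Shoup. Lower bounds for discrete logarithms and
related problems. EUROCRYPT 1997.
\bibitem[Too63]{Too63} A.~L.~Toom. The complexity of a scheme of functional
elements realizing the multiplication of integers. Soviet Math.\ Doklady, 1963.
\bibitem[Yao76]{Yao76} A.~C.~Yao. On the evaluation of powers. SIAM J.\ Comput.,
1976.
\end{thebibliography}

\appendix

\section{Non-Amortizability of the New Construction}\label{app:optimal}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
We first show that the commitments in an accepted certificate agree with the
random oracle on half of $S$. We then show that few operations cannot produce so
much agreement.

Run the certificate verifier on the $n$ outputs after the adversary stops. Let
$M=\lambda^K$, for a constant $K$, bound the number of initial handles plus the
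number of oracle calls in this whole execution. Take $\lambda$ large enough that
$2M\le p^{1/4}$.

\emph{Symbolic execution.}
As usual~\cite{Sho97}, replace the independent trapdoors by indeterminates and
give equal handles exactly to equal polynomials. All polynomials that occur in
the three groups have degree less than $2N$. The real and symbolic executions
can be coupled so that they differ only if two distinct polynomials agree at the
trapdoors. By the Schwartz--Zippel lemma this has probability $O(M^2N/p)$, which
is negligible. We work symbolically from now on.

Let $\phi$ be the $\F$-algebra homomorphism into $\F[Z]$ that sends the
trapdoors of $\mathbf r$ to $0$ and $y_i$ to $Z^{2^{i-1}}$. It is well defined
for both key distributions, and $\phi(s_e)=Z^e$. Every $\G_1$ handle $C$ stands
for a linear combination of entries of $\mathbf r$ and $\mathbf s$. So $\phi(C)$
is a polynomial of degree less than $N$, and it is fixed when $C$ is issued.

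\emph{Three unlikely events.}
For a context $x$ and issued handles $C_1,\dots,C_w$, put
\[
 \mathrm{err}_j(u)=\phi(C_j)(u)-\ro(\val,x,j,u),\qquad
 A=\{u\in S:\ \mathrm{err}_j(u)=0\text{ for all }j\}.
\]
We exclude the following events.
\begin{enumerate}[label=(B\arabic*)]
\item A string occurs as some $C_j$ or $D$ in a $\test$ or $\eval$ query and is
first issued as a handle later. A new handle is uniform among at least $p^2-M$
strings, so this has probability at most $(w+1)M^2/(p^2-M)$.
\item A new $\test$ query on issued handles has $|A|<N/2$, and its answer
satisfies $\sum_j\gamma_j\mathrm{err}_j(u)=0$ for all $u\in U$. To bound this,
fix all $\val$ answers in advance. The errors are then determined before the
query is answered. We have $U\subseteq A$ with probability at most
$2^{-\lambda}$. Otherwise the error vector at the first $u_i\notin A$ is
nonzero, and it is orthogonal to $\gamma$ with probability $1/p$. The event has
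probability at most $M(2^{-\lambda}+1/p)$.
\item A new $\eval$ query on issued handles has
\[
 P:=\sum_j\gamma_j\phi(C_j)-V\phi(D)-I\ne0,
\]
and its answer $z$ is a root of $P$. Here $\gamma,V,I$ come from the
corresponding $\test$ and $\val$ answers. Fix all of those in advance. Then $P$
is determined before $z$ is drawn, and $\deg P<2N$. The event has probability at
most $2NM/p$.
\end{enumerate}
All three probabilities are negligible.

\emph{Acceptance forces agreement.}
Suppose that none of these events occurs, and consider an accepted certificate.
Its $\test$ and $\eval$ queries are made, at the latest by the verifier. Since
(B1) fails, their handles had been issued when they were first made.
Equation~\eqref{eq:check} holds as a polynomial identity, and applying $\phi$
gives
\[
 \sum_j\gamma_j\phi(C_j)-V(z)\phi(D)-I(z)
 =\sum_i\phi(W_i)\bigl(Z^{2^{i-1}}-z^{2^{i-1}}\bigr).
\]
Setting $Z=z$ yields $P(z)=0$. Since (B3) fails, $P=0$. As $V$ vanishes on $U$,
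we get $\sum_j\gamma_j\mathrm{err}_j(u)=P(u)=0$ for every $u\in U$. Since (B2)
fails, $|A|\ge N/2$.

\emph{Global counting.}
Let $Q_0=\lfloor nwN\log p/(24\log M)\rfloor$. Let $\mathcal E$ be the event
that $Q\le Q_0$ and the adversary outputs $n$ distinct fresh contexts, each with
commitments for which $|A|\ge N/2$. We bound $\Pr[\mathcal E]$ without
conditioning on the absence of (B1)--(B3).

Fix the history of the first phase. Sample independent uniform tables
$R_1,\dots,R_M\in\F^{[w]\times S}$. Use $R_i$ as $\ro(\val,x,\cdot,\cdot)$ for
the $i$th fresh context $x$ that appears in a $\val$ query. This simulates the
oracle perfectly. Every fresh output context receives a table, because the
verifier queries it.

Number the initial $\G_1$ handles and the results of the $\G_1$ operations in
order. A \emph{description} consists of
\begin{itemize}
\item $Q_0$ further operations, each given by two indices in $[M]$ and a sign;
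\item $nw$ indices in $[M]$, which name handles $C_{t,j}$ for $t\in[n]$ and
$j\in[w]$;
\item distinct $i_1,\dots,i_n\in[M]$, and sets $A_1,\dots,A_n\subseteq S$ of
size $N/2$.
\end{itemize}
We discard descriptions that refer to a result before it exists. A description
determines all the polynomials $\phi(C_{t,j})$, independently of the tables. Say
that it \emph{fits} if $\phi(C_{t,j})(u)=R_{i_t}(j,u)$ for all $t$, all $j$ and
all $u\in A_t$. This prescribes $nwN/2$ distinct table entries, so it has
probability $p^{-nwN/2}$.

New $\G_1$ handles arise only from $\G_1$ operations. So if $\mathcal E$ occurs,
the adversary's second phase, padded with dummy operations, gives a description
that fits. The number of descriptions is at most
$(2M^2)^{Q_0}(M^{w+1}2^N)^n$. We have
\[
 (2M^2)^{Q_0}\le M^{3Q_0}\le p^{nwN/8},
 \qquad
 M^{w+1}2^N\le(2M)^{wN}\le p^{wN/4},
\]
where the second chain uses $N\ge2$. Hence
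$\Pr[\mathcal E]\le p^{-nwN/8}\le p^{-1/4}$, which is negligible.

Finally, $w\ge\log\lambda$ and $\log M=K\log\lambda$. So $Q<nN\log p/(24K)$
implies $Q\le Q_0$, and we may take $c=1/(24K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
Two honest public keys collide with negligible probability, since otherwise a
forger could succeed by sampling its own key pair. Take an adversary for
Definition~\ref{def:na} with running time $o(nN\log p)$. Sample the keys and the
trace in a first phase, which makes no $\val$ query, and run the adversary as
the second phase. Its $n$ contexts are fresh, and they are distinct except with
negligible probability. For large $\lambda$ we have $Q<c\,nN\log p$, so part~(a)
applies.
\end{proof}

\subsection{Properties and Cost}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(c) and (d)]
\emph{Completeness.}
The polynomials $f$ and $I$ agree on $U$, so $h$ is a polynomial of degree less
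than $N$. Also $g(z)=0$. Divide $\hat g$ successively by $Y_i-z^{2^{i-1}}$ for
$i=\nu,\dots,1$. The quotients are the $q_i$, and the last remainder is
$\hat g(z,z^2,\dots)=g(z)=0$. Each monomial of $q_i$, evaluated at $y$, is one
of the first $2^{i-1}$ entries of $\mathbf s$. So the prover can compute $W_i$.
Evaluating the expansion of $\hat g$ at $y$ gives~\eqref{eq:check}.

\emph{Succinctness.}
The certificate has $w+\nu+1$ elements. Checking it takes at most $w\lambda+2$
random oracle calls, $O(\lambda^2)$ field operations, $O(w+\nu)$ scalar
multiplications and $\nu+1$ pairings. It uses only $[1]_1$, $[1]_2$ and the
$[y_i]_2$, which the verifier of $\ipa$ already holds.

\emph{Binding, knowledge soundness and designated proving.}
The commitment is unchanged. Deleting the certificate from an accepted proof of
$\Pi^+$ leaves an accepted proof of $\ipa$ for the same context. So the
extractor of $\ipa$, applied to the adversary with its certificates deleted, is
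an extractor for $\Pi^+$. Certificates need no secret, so a proving oracle for
$\Pi^+$ can be simulated from one for $\ipa$. A forgery for $\Pi^+$ therefore
gives a forgery for $\ipa$.

\emph{The prover's cost.}
Let $L=\lceil\log p\rceil=\Omega(\lambda)$. The proof of $\ipa$, the element $D$
and the $W_i$ take $O(N)$ scalar multiplications in total, or $O(NL)$ steps.
Fast interpolation finds all the $f_j$ with $O(wN\log^3N)$ field operations. The
remaining field work and hashing take $O(N\lambda)$ steps. Both bounds are
$O(NL)$.

For the $C_j$ we use Yao's method~\cite{Yao76} with window
$\ell=\lceil\frac12\log L\rceil$. Compute $2^{i\ell}[s_e]_1$ for all $e<N$ and
$0\le i<L/\ell$ once, with at most $NL$ doublings. For each $j$, write the
coefficients of $f_j$ in base $2^\ell$ and add each precomputed element to the
bucket of its digit. This takes $N\lceil L/\ell\rceil$ additions. Running sums
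then give the sum of the buckets, weighted by their digits, in at most
$2^{\ell+1}=O(\sqrt L)$ additions. Since $\ell=\Omega(w)$, the $w$ commitments
cost $O(NL)$ together.

Running the honest prover $n$ times wins the experiment of
Definition~\ref{def:na} in $O(nN\log p)$ steps. This rules out every overhead
$\omega(N\log p)$.
\end{proof}

\section{Amortizing the Inner-Product Argument}\label{app:share}

\subsection{Evaluating a Polynomial with Group Coefficients}

Let $G$ be an abelian group. A polynomial $F=\sum_eX^eF_e$ with $F_e\in G$ has
the value $F(a)=\sum_ea^eF_e$ at an integer point $a$.

\begin{lemma}\label{lem:eval}
Fix integers $d,k\ge1$. Let $m,L\ge1$ and $\sigma\ge2$ be integers with
$\max(m,\log L)\le\sigma^5$. Let $F$ have coefficients in $G$ and degree at most
$d$ in each of $m$ variables. The table of its values on $\{0,\dots,dk\}^m$ can
be computed in $O(m(dk+1)^m)$ steps. Given this table and any
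$c\in\{0,\dots,2^L-1\}^m$, the value $F(c)$ can be computed in
\[
 L\cdot(dk+1)^{m/k}\cdot2^{O(\sigma^4\log\sigma)}
\]
steps. Both algorithms use $G$ only through addition and subtraction.
\end{lemma}

\begin{proof}
Constants may depend on $d$ and $k$. We write $\Gamma$ for any quantity bounded
by $2^{O(\sigma^4\log\sigma)}$. Multiplying an element of $G$ by an $h$-bit
integer takes $O(h)$ steps, and arithmetic on $h$-bit integers takes $h^{O(1)}$
steps. For $h=2^{O(\sigma)}$, both are at most $\Gamma$.

To build the table, substitute values for one variable at a time. Each of the
$m$ stages has at most $(dk+1)^m$ entries. Each entry is a combination of $d+1$
earlier entries with bounded integer weights.

\emph{Interpolation with integer weights.}
For integers $0\le u\le\delta$, the Lagrange polynomial
\[
 \Lambda_u(Z)=\prod_{\substack{0\le u'\le\delta\\u'\ne u}}\frac{Z-u'}{u-u'}
 =(-1)^{\delta-u}\binom Zu\binom{Z-u-1}{\delta-u}
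\]
takes an integer value at each integer $\zeta\ge0$, and
$|\Lambda_u(\zeta)|\le(\zeta+\delta)^\delta$. Let $\Phi$ have coefficients in
$G$ and degree at most $\delta$ in each of $t$ variables. For nonnegative
integers $\zeta_1,\dots,\zeta_t$ we then have
\begin{equation}\label{eq:interp}
 \Phi(\zeta_1,\dots,\zeta_t)
 =\sum_{z\in\{0,\dots,\delta\}^t}
 \Bigl(\prod_{j=1}^t\Lambda_{z_j}(\zeta_j)\Bigr)\Phi(z),
\end{equation}
because this holds over $\mathbb Z$ for each monomial. We apply
\eqref{eq:interp} to points of three sizes. Put $g=\sigma^2$ and $\eta=dg+1$.

\emph{Small points.}
Let $a$ have integer coordinates in $[0,2\eta^2]$. Group the indices $i$ by the
value of $a_i$. Cut each group into blocks of size $k$ and at most one smaller
block. The number of blocks satisfies
\[
 t\le m/k+2\eta^2+1=m/k+O(\sigma^4).
\]
Define $\Phi$ from $F$ by substituting $Z_j$ for every variable in block $j$. It
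has degree at most $dk$ in each $Z_j$. We have $F(a)=\Phi(\zeta)$, where
$\zeta_j$ is the common value of $a$ on block $j$.

Apply~\eqref{eq:interp} with $\delta=dk$. Every $\Phi(z)$ on the right is an
entry of the table. There are $(dk+1)^t$ terms, and their weights have
$\sigma^{O(1)}$ bits. So $F(a)$ costs $(dk+1)^{m/k}\,\Gamma$ steps.

\emph{Medium points.}
Let $a$ have integer coordinates in $[0,B]$, and put
$R=\lfloor\sqrt B\rfloor+1$. Write $a_i=u_i+Rv_i$ with integers
$0\le u_i,v_i\le\sqrt B$. Split the indices into
$t=\lceil m/g\rceil\le\sigma^3$ blocks of size at most $g$. Define $\Phi$ from
$F$ by substituting $u_i+v_iZ_j$ for $X_i$ when $i$ lies in block $j$. It has
degree at most $dg$ in each $Z_j$, and $F(a)=\Phi(R,\dots,R)$. By
\eqref{eq:interp} with $\delta=dg$, the value $F(a)$ is an integer combination
of $\eta^t$ values of $F$ at points with coordinates in $[0,\eta\sqrt B]$.

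Now suppose that $a$ has coordinates in $[0,2^h]$, where $h=2^{O(\sigma)}$. Put
$B_i=\eta^22^{h/2^i}$, so that $B_0\ge2^h$ and $B_{i+1}=\eta\sqrt{B_i}$. After
$J=\lceil\log h\rceil=O(\sigma)$ levels of this reduction, all coordinates are
at most $B_J\le2\eta^2$, so all points are small. The recursion has
\[
 \eta^{tJ}=2^{O(\sigma^4\log\sigma)}
\]
leaves. All its coordinates and weights have $2^{O(\sigma)}$ bits. So $F(a)$
again costs $(dk+1)^{m/k}\,\Gamma$ steps.

\emph{Arbitrary points.}
Put $q=2^\sigma$, and let $\tau$ be the least positive integer with
$q^\tau\ge L$. Then $\tau\le\sigma^4$ and $q^{\tau-1}\le L$. Write
$c_i=\sum_{0\le e<q^\tau}c_{i,e}2^e$ in binary, and write each position in base
$q$ as $e=\sum_{j=1}^\tau e_jq^{j-1}$. Define
\[
 P_i(Z_1,\dots,Z_\tau)=\sum_ec_{i,e}Z_1^{e_1}\cdots Z_\tau^{e_\tau},
 \qquad \zeta_j=2^{q^{j-1}},
 \qquad \Phi=F(P_1,\dots,P_m).
\]
Then $P_i(\zeta)=c_i$, so $F(c)=\Phi(\zeta)$. The degree of $\Phi$ in each
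variable is at most $\delta=dmq$, and $\delta=2^{O(\sigma)}$. The number of
points in the grid $\{0,\dots,\delta\}^\tau$ is
\[
 T=(\delta+1)^\tau\le(2dm)^\tau q^\tau\le(2dm)^\tau qL\le L\,\Gamma .
\]

On this grid $0\le P_i(z)\le q^\tau\delta^{q\tau}$, so these integers have
$2^{O(\sigma)}$ bits. We compute all of them by substituting for one variable at
a time. This takes $O(m\tau qT)$ arithmetic operations on such integers, hence
$L\,\Gamma$ steps. Each $\Phi(z)$ is then the value of $F$ at a medium point, so
all $T$ values cost $L(dk+1)^{m/k}\,\Gamma$ steps.

It remains to compute $\Phi(\zeta)$. We apply~\eqref{eq:interp} to one variable
at a time, in the order $j=1,\dots,\tau$. Stage $j$ starts from the
$(\delta+1)^{\tau-j+1}$ values
$\Phi(\zeta_1,\dots,\zeta_{j-1},z_j,\dots,z_\tau)$. It multiplies each of them
by the weight $\Lambda_{z_j}(\zeta_j)$, which has
$O(\delta q^{j-1}\log\delta)$ bits, and sums over $z_j$. Since $q\le\delta$, the
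stage costs
\[
 O\bigl((\delta+1)^{\tau-j+1}\,\delta q^{j-1}\log\delta\bigr)
 =O(T\delta\log\delta)\le L\,\Gamma
\]
steps. It needs $\delta+1$ distinct weights. As $\zeta_j$ is a power of two, each
weight is obtained by $O(\delta)$ shifts, subtractions, and multiplications or
exact divisions by integers of absolute value at most $\delta$. This takes
$L\delta^{O(1)}\le L\,\Gamma$ steps. Summing over the $\tau$ stages completes
the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:share}}

\begin{proof}
\emph{Messages as polynomials.}
For $e\in\{0,1\}^t$ and a vector $\mathbf v$ of length $N$, let $\mathbf v[e]$
be the block reached by $t$ halvings, taking the left half at step $i$ if
$e_i=0$ and the right half otherwise. Write $c^e=\prod_ic_i^{e_i}$ and
$\mu=c_1\cdots c_t$. By~\eqref{eq:fold} and induction, after the challenges
$c_1,\dots,c_t$ the four folded vectors are
\[
 \mu\sum_ec^eE[e],\qquad
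 \mu^{-1}\sum_ec^{-e}\mathbf 1[e],\qquad
 \mu^{-1}\sum_ec^{-e}\bigl[\mathbf r[e]\bigr]_1,\qquad
 \mu\sum_ec^e\bigl[\mathbf s[e]\bigr]_1 .
\]
The first message in~\eqref{eq:cross} for round $t+1$ is therefore
\[
 \sum_{e,e'\in\{0,1\}^t}c^{e-e'}\bigl[E[e0]^\top\mathbf r[e'1]\bigr]_1 .
\]
The other five have the same form, with all exponents in $\{-1,0,1\}$. In each
first entry of a folded key, and in each final scalar, the exponents lie all in
$\{1,2\}$ or all in $\{-2,-1\}$. So each of these $8\nu+2$ messages equals
\[
 \mu^\kappa F(c_1,\dots,c_t),\qquad t\le\nu,\quad\kappa\in\{-2,-1,1\},
\]
where $F$ has degree at most two in each variable. The coefficients of $F$ lie
in $\G_1$ or in the additive group of $\F$. They depend only on $E$ and the
reference string. For each $t$ there are $O(1)$ such polynomials.

\emph{Shared work.}
Compute the commitment, the sum $v$, and the coefficients of all these
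polynomials. Round $t+1$ needs $O(4^t\cdot N/2^t)$ scalar multiplications, so
the total is $O(N^2\log p)$ steps. For $t=0$ the polynomial is a constant. For
$t\ge1$, build its table from Lemma~\ref{lem:eval} with $d=2$. The tables cost
\[
 \sum_{t\le\nu}O\bigl(t(2k+1)^t\bigr)=O(N^\rho\log N)
\]
steps.

\emph{Work per identity.}
Generate the transcript in protocol order, and derive each challenge from $\ro$
as the honest prover does. To compute a message, represent the challenges so far
by integers in $[1,p-1]$ and apply Lemma~\ref{lem:eval} with $m=t$ and
$L=\lceil\log p\rceil$. The coefficient group has order $p$, so the value at
this integer point is $F(c_1,\dots,c_t)$. Then multiply by $\mu^\kappa$, which
takes $O(\log p)$ steps.

Both $m$ and $\log L$ are $O(\log\lambda)$. We may therefore take
$\sigma=O((\log\lambda)^{1/5})$, which gives
\[
 2^{O(\sigma^4\log\sigma)}
 =2^{O((\log\lambda)^{4/5}\log\log\lambda)}=\lambda^{o(1)}.
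\]
Also $(2k+1)^{m/k}\le N^{\rho/k}$. Since $\nu=O(\log\lambda)$, all the messages
together cost $\lambda^{o(1)}N^{\rho/k}\log p$ steps. Hashing and signing add
$O(\nu^2+\log p)$ steps. By induction on the rounds, the transcript is exactly
that of the honest prover.
\end{proof}

\end{document}
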